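\documentclass[aps,pre,preprint,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{Statistical mechanics of lossy compression for arbitrary decoders:\\
chaos near the Shannon bound of a discrete memoryless source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lossy codes whose rate and distortion lie within a small $\varepsilon$ of the Shannon
bound are studied with no assumption on the decoder. The message is long and memoryless,
the alphabets are finite, and the target distortion is strictly between its extreme
values. We prove that redrawing a fraction $C\varepsilon$ of the message moves all its
good codewords: with high probability, each new one differs from each old one in a
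positive fraction of the bits. For biased Boolean messages and a redrawn fraction $\eta$,
the largest excess overlap of the two decoded messages, over all codes, is of order
$\min\{1,\varepsilon/\eta+\sqrt{\varepsilon}\}$. The optimal amortized cost of keeping a
compressed message up to date is of order $1/\varepsilon$ bit changes per redrawn symbol.
For Boolean messages we also show that a code at the Shannon rate attains the Shannon
distortion if and only if its cavity Edwards-Anderson parameter, averaged over the number
of symbols seen, vanishes. This proves an averaged form of a conjecture made for
perceptron codes.
\end{abstract}

\maketitle

\section{Introduction}

Statistical mechanics has supplied many candidate schemes for lossy compression at the
Shannon bound \cite{Shannon}. They include sparse codes \cite{Murayama}, the
non-monotonic perceptron \cite{Hosaka}, and tree-like multilayer networks
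\cite{Mimura,Cousseau}. Each scheme is a random ensemble and has its own replica
calculation. Whenever the calculation for a perceptron code gives the Shannon bound, it
also gives a vanishing Edwards-Anderson (EA) order parameter.

Cousseau, Mimura, Omori and Okada \cite{Cousseau} compared three networks in order to
find the features that all optimal schemes must share. Following \cite{Hosaka,Mimura},
they conjectured that a vanishing EA parameter is such a feature. They also hoped that a
well-chosen decoder would make encoding easy for heuristics such as belief propagation.
Later experiments showed strong limitations of belief propagation on these networks
\cite{MCO}. Neither a calculation nor an experiment on one ensemble can tell whether
these facts belong to the ensemble or to the Shannon bound itself.

Some properties of all good codes are known. A message and its reproduction are jointly
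distributed approximately as in the optimal test channel \cite{Weissman,Schieler}. A good
channel code gives no extrinsic information on a channel slightly worse than its design
channel \cite{Peleg}. These results concern one message at a time. The relation between
the solutions of two nearby instances is the subject of disorder chaos and of overlap
gaps. For perceptrons it has been used to exclude stable algorithms \cite{GKPX,HSS}, by
arguments that rely on random patterns. The closest earlier idea is due to Chatterjee
\cite{Chatterjee}: if the maximum of a Gaussian field is asymptotically as large as that
of independent variables, then its maximizer is chaotic. On the coding side, Mazumdar,
Chandar and Wornell \cite{MCW} asked how many compressed bits must change when one message
symbol changes, at a gap $\varepsilon$ from the Shannon bound. They noted that
$O(\varepsilon^{-1}\ln\varepsilon^{-1})$ bits suffice for unbiased Boolean messages and
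left the lower bound open.

This paper shows that the Shannon bound alone forces chaos. We consider finite-alphabet
memoryless sources, at distortions strictly between the extreme values. For every
decoder, random or not, the near-optimal codewords of two slightly different messages are
with high probability all far apart. For Boolean messages we find the optimal order of
the remaining overlap. We deduce a lower bound of order $1/\varepsilon$ on the update
cost. It is tight for amortized updates, and it answers the question of \cite{MCW} up to
one logarithm. It also keeps several classes of simple encoders away from the Shannon
bound, whatever decoder they are paired with. Finally, an elementary sum rule shows that
an averaged form of the EA conjecture holds for Boolean messages, together with its
converse.

Section II recalls the framework. Section III defines the perturbation and the order
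parameters. Section IV states the bounds on these parameters, and Section V applies them
to encoders. Section VI discusses the results and their limits. The longer proofs are in
the appendices.

\section{Lossy Compression}

The message $\bm y=(y^1,\ldots,y^M)$ has independent symbols with law $P$ on a finite
alphabet $\mathcal Y$, and $P(y)>0$ for all $y$. A decoder is any map
$\mathcal G:\{-1,1\}^N\to\mathcal Z^M$, where $\mathcal Z$ is finite. We write
$z^\mu(\bm s)$ for the symbols of $\mathcal G(\bm s)$. Logarithms are natural, so the
rate is $R=(N/M)\ln2$. The distortion is
$d(\bm y,\bm z)=\sum_\mu d(y^\mu,z^\mu)$ with $0\le d(y,z)\le1$. The Hamming distance
between codewords is $d_H$.

Throughout the paper we fix a target distortion $D$ with
\begin{equation}
\E\min_z d(Y,z)<D<\min_z\E\,d(Y,z). \label{range}
\end{equation}
The rate-distortion function $R(D)=\min\{I(Y;Z):\E\,d(Y,Z)\le D\}$ is then positive. We
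use its classical dual description \cite{Berger}. There are $\beta\in(0,\infty)$ and
$\lambda(y)>0$ such that
\begin{equation}
L(y,z)=\lambda(y)e^{-\beta d(y,z)},\qquad W(y|z)=P(y)L(y,z)
\end{equation}
satisfy
\begin{equation}
\sum_yW(y|z)\le1\ \text{ for all }z,\qquad
\sum_yP(y)\ln\lambda(y)=R(D)+\beta D. \label{dual}
\end{equation}

Let $0<\varepsilon\le1$. A codeword $\bm s$ is \emph{$\varepsilon$-good} for $\bm y$ if
$d(\bm y,\mathcal G(\bm s))\le M(D+\varepsilon)$. The letters $c,C$ denote positive
constants that depend only on $P$, $d$ and $D$, and may change from line to line.
\emph{With high probability} means with probability at least $1-Ce^{-c\varepsilon^2M}$.
Our bounds are uniform in the decoder, so they also hold for random decoders that are
independent of the messages.

Give each codeword the weight $w(\bm s,\bm y)=\prod_\mu L(y^\mu,z^\mu(\bm s))$. By
(\ref{dual}), $\E\,w(\bm s,\bm y)\le1$. By Hoeffding's inequality, with high probability
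\begin{equation}
\sum_\mu\ln\lambda(y^\mu)\ge M[R(D)+\beta D-\varepsilon]. \label{typical}
\end{equation}
On this event every $\varepsilon$-good codeword satisfies
\begin{equation}
\ln w(\bm s,\bm y)\ge M[R(D)-(1+\beta)\varepsilon]. \label{heavy}
\end{equation}

The \emph{Boolean case} is $\mathcal Y=\mathcal Z=\{-1,1\}$ with $P(1)=p$, Hamming
distortion, and $0<D<\min\{p,1-p\}$. Here $R(D)=h(p)-h(D)$, where $h$ is the binary
entropy. The channel $W$ flips its input with probability $D$, and
$\beta=\ln[(1-D)/D]$. Put
\begin{equation}
\theta=1-2D,\qquad m=\frac{2p-1}{\theta},\qquad \pi(z)=\frac{1+mz}{2}.
\end{equation}
The optimal test channel is $V(z|y)=\pi(z)L(y,z)$. Its conditional mean is denoted by
$\bar z(y)$, and $|\bar z(y)|<1$.

\section{Compression of two nearby messages}

Let $0<\eta\le1$. The message $\bm y'$ is obtained from $\bm y$ by redrawing each symbol
from $P$, independently with probability $\eta$. The pairs $\omega^\mu=(y^\mu,y'^\mu)$ are
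then independent with law
\begin{equation}
P_\eta(y,y')=(1-\eta)P(y)\,\delta_{yy'}+\eta P(y)P(y').
\end{equation}
In particular $P_1=P\otimes P$. A \emph{good pair} $(\bm s,\bm s')$ consists of an
$\varepsilon$-good codeword for $\bm y$ and an $\varepsilon$-good codeword for $\bm y'$.
No encoder is specified. The two codewords may be chosen together, with both messages
known, so as to be as close as possible.

Write $u^\mu=(z^\mu(\bm s),z^\mu(\bm s'))$, and let $\nu(\omega,u)$ be the fraction of
positions with $(\omega^\mu,u^\mu)=(\omega,u)$. In the Boolean case the two decoded
messages are correlated simply because both are close to $\bm y$. The \emph{excess
overlap} removes this part:
\begin{equation}
q(\bm s,\bm s')=\frac1M\sum_\mu
\left[z^\mu(\bm s)-\bar z(y^\mu)\right]\left[z^\mu(\bm s')-\bar z(y'^\mu)\right].
\end{equation}

The Boolean case also has a thermal order parameter. Let $\langle\cdot\rangle_j$ be the
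average over codewords with Gibbs weight
$\exp[-\beta\sum_{\mu\le j}d(y^\mu,z^\mu(\bm s))]$. This is the system that has seen $j$
symbols. The \emph{averaged cavity EA parameter} is
\begin{equation}
\bar q=\frac1M\sum_{j=0}^{M-1}\E\left(\langle z^{j+1}\rangle_j-m\right)^2. \label{qbar}
\end{equation}
It is defined for every decoder. We show below that for tree-like perceptrons it reduces
to a function of the usual replica overlaps.

\section{Analytical Evaluation}

We study all good pairs at once through a partition function of two coupled replicas. For
$\omega=(y,y')$ and $u=(z,z')$, put $L_\omega(u)=L(y,z)L(y',z')$. Let $\psi(\omega,u)$ be
a test function with $|\psi|\le1$. For a probability law $J$ on $\mathcal Z^2$, define
\begin{equation}
A_J(\omega)=\sum_uJ(u)L_\omega(u),\qquad
\Psi(J)=\sum_\omega P_\eta(\omega)
\frac{\sum_uJ(u)L_\omega(u)\psi(\omega,u)}{A_J(\omega)}.
\end{equation}
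One should think of $J$ as the cavity law of the two decoded symbols at one position.
Revealing $\omega$ at that position multiplies the partition function by $A_J(\omega)$,
and $\Psi(J)$ is the resulting mean of $\psi$. For an arbitrary decoder the cavity laws
are unknown. We therefore use an inequality that holds for all of them.

\begin{lemma}\label{interp}
Let $a$ be real, let $0<\gamma\le1$, and let $\sigma$ be a probability law on
$\mathcal Y^2$ with $\sigma\le2P_1$. Suppose that
\begin{equation}
\sum_\omega\sigma(\omega)\ln A_J(\omega)+\gamma\,[\Psi(J)-a]\le0
\quad\text{for every }J. \label{local}
\end{equation}
Then for every decoder with $R\le R(D)+\varepsilon$, with high probability all good pairs
satisfy
\begin{equation}
\sum_{\omega,u}\nu(\omega,u)\psi(\omega,u)\le
a+\frac C\gamma\left(\frac\varepsilon\eta+\sqrt\varepsilon\right).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{appA}. It erases a few symbols, then reveals them while
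turning on a coupling between the replicas. This is an interpolation in the style of
Guerra \cite{Guerra}, with the message as the only source of randomness. Comparing two
descriptions through a degraded copy of the source is an idea that goes back to Ozarow
\cite{Ozarow}.

\subsection{Excess overlap for biased Boolean messages}

\begin{theorem}\label{boolean}
Consider the Boolean case, and let $0<\varepsilon,\eta\le1$.

(a) For every decoder with $R\le R(D)+\varepsilon$, with high probability all good pairs
satisfy
\begin{equation}
\max_{y,y',z,z'}\left|\nu(y,y',z,z')-P_\eta(y,y')V(z|y)V(z'|y')\right|
\le C\left(\frac\varepsilon\eta+\sqrt\varepsilon\right). \label{law}
\end{equation}
In particular $|q(\bm s,\bm s')|\le C(\varepsilon/\eta+\sqrt\varepsilon)$.

(b) There are decoders with $R\le R(D)+\varepsilon$ such that, with probability tending to
one as $M\to\infty$, some good pair has
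$q(\bm s,\bm s')\ge c\min\{1,\varepsilon/\eta+\sqrt\varepsilon\}$.
\end{theorem}

Part (a) is proved in Appendix \ref{appA} and part (b) in Appendix \ref{appB}. When
$\eta\gg\varepsilon$, the two decoded messages have the joint statistics of independent
outputs of the test channel. For example, take $p=1/2$ and
$\varepsilon\ll\eta\ll1$. The two messages are almost identical. Yet any two good
reproductions of them disagree on a fraction close to $2D(1-D)$ of the positions, whatever
the code.

\subsection{Distance between codewords for general memoryless messages}

A decoder might map nearby codewords to distant reproductions. Theorem \ref{boolean} thus
leaves open whether a suitable labelling could keep the codewords themselves close. The
next result excludes this, for every source of Section II.

\begin{theorem}\label{general}
Assume (\ref{range}). There are $c,C>0$ such that the following holds whenever
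$C\varepsilon\le\eta\le c$. For every decoder with $R\le R(D)+\varepsilon$, with high
probability all good pairs satisfy
\begin{equation}
d_H(\bm s,\bm s')\ge cM,
\end{equation}
and $\mathcal G(\bm s)$ and $\mathcal G(\bm s')$ differ in at least $cM$ positions.
\end{theorem}

The proof is in Appendix \ref{appA}. The scale $\eta\asymp\varepsilon$ cannot be lowered.
If $\eta\le\varepsilon/4$, a codeword chosen to be $\varepsilon/2$-good for $\bm y$ is,
with high probability, still $\varepsilon$-good for $\bm y'$.

\subsection{Edwards-Anderson parameter and tree-like perceptrons}

Let $D_{\rm opt}=M^{-1}\E\min_{\bm s}d(\bm y,\mathcal G(\bm s))$. For a random decoder,
the expectations in $D_{\rm opt}$ and $\bar q$ include the decoder.

\begin{theorem}\label{EA}
In the Boolean case every decoder satisfies
\begin{equation}
\frac{\theta^2}{2}\,\bar q\le R-R(D)+\beta(D_{\rm opt}-D),\qquad
D_{\rm opt}\le D+\theta\sqrt{\frac{\bar q}{8D(1-D)}}. \label{EAbounds}
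\end{equation}
Hence a sequence of codes with $R\to R(D)$ has $D_{\rm opt}\to D$ if and only if
$\bar q\to0$.
\end{theorem}

Now take two of the networks of \cite{Cousseau}. The codeword is split into $K$ equal
blocks $\bm s_l$, and the patterns $\bm x_l^\mu$ have independent uniform $\pm1$ entries.
The hidden units are $f_k(\sqrt{K/N}\,\bm s_l\cdot\bm x_l^\mu)$, where $f_k(v)=1$ for
$|v|\le k$ and $f_k(v)=-1$ otherwise. The parity tree outputs their product. The committee
tree, with $K$ odd, outputs their majority. The threshold $k\in(0,\infty)$ is tuned as in
\cite{Cousseau}, so that the mean output tends to $m$. For two replicas, put
$q_l=(K/N)\,\bm s_l^1\cdot\bm s_l^2$.

\begin{corollary}\label{trees}
Fix $K$ and a tuned threshold $k$, and let $M\to\infty$ with $R\to R(D)$. The committee
tree, and the parity tree with $p\ne1/2$, have $D_{\rm opt}\to D$ if and only if
\begin{equation}
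\frac1M\sum_{j=0}^{M-1}\E\Big\langle\sum_{l=1}^Kq_l^2\Big\rangle_j\to0.
\end{equation}
For the parity tree with $p=1/2$, the same holds with $\prod_lq_l^2$ in place of
$\sum_lq_l^2$.
\end{corollary}

Both results are proved in Appendix \ref{appC}, without any assumption of replica
symmetry. The measure $\langle\cdot\rangle_j$ describes the same network at the higher
rate $(N/j)\ln2$. The condition therefore says that the replica overlap vanishes on
average over the rates above the Shannon bound.

\section{Stability of the encoder}

We first pass from good codewords to mean distortion. In this section $\varepsilon$ is
smaller than a constant, and $M$ is large enough in terms of $\varepsilon$.

\begin{lemma}\label{mean}
Assume (\ref{range}). There is a constant $C_0$ such that the following holds for
$\eta=C_0\varepsilon$. Let $R\le R(D)+\varepsilon$, and let $\bm s,\bm s'$ be random
codewords, coupled in any way with $(\bm y,\bm y')$. If
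$\E\,d(\bm y,\mathcal G(\bm s))$ and $\E\,d(\bm y',\mathcal G(\bm s'))$ are at most
$M(D+\varepsilon)$, then $\E\,d_H(\bm s,\bm s')\ge cM$.
\end{lemma}

\noindent\emph{Proof.} The sum of all the weights has mean at most $2^N$. With probability
$1-o(1)$, every weight is therefore at most $e^{M[R(D)+2\varepsilon]}$. Together with
(\ref{typical}), this shows that
\[
X=M^{-1}d(\bm y,\mathcal G(\bm s))-D+3\varepsilon/\beta
\]
is nonnegative with probability $1-o(1)$. Also $X\ge-1$ and
$\E X\le(1+3/\beta)\varepsilon$. Put $\varepsilon'=8(2+3/\beta)\varepsilon$. Then
$\E\max\{X,0\}\le\varepsilon'/8$ for large $M$, so $\bm s$ is $\varepsilon'$-good with
probability at least $7/8$. The same is true of $\bm s'$. Apply Theorem \ref{general} with
$\varepsilon'$ and $\eta=C\varepsilon'$. It gives $d_H(\bm s,\bm s')\ge cM$ with
probability at least $1/2$. \hfill$\square$

\subsection{Cost of updating a compressed message}

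Let each symbol be redrawn from $P$ at the times of its own Poisson clock of rate one.
This gives a stationary process $\bm y_t$. An \emph{$\varepsilon$-scheme} consists of a
decoder with $R\le R(D)+\varepsilon$ and a stored codeword $\bm s_t$ such that
$\E\,d(\bm y_t,\mathcal G(\bm s_t))\le M(D+\varepsilon)$ at all times. The encoder may use
the whole history, with unlimited computation, memory and randomness. There are $MT$
updates on average up to time $T$, so the amortized cost per update is
\begin{equation}
U=\limsup_{T\to\infty}\frac{1}{MT}\,
\E\left[\text{number of bit changes of $\bm s_t$ during $[0,T]$}\right].
\end{equation}

\begin{theorem}\label{update}
Assume (\ref{range}), with $\varepsilon$ small and $M$ large. Every $\varepsilon$-scheme
has $U\ge c/\varepsilon$, and some $\varepsilon$-scheme has $U\le C/\varepsilon$.
\end{theorem}

\noindent\emph{Proof.} Define $t_0$ by $1-e^{-t_0}=C_0\varepsilon$. The pair
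$(\bm y_t,\bm y_{t+t_0})$ has the law of $(\bm y,\bm y')$ in Lemma \ref{mean}. Each time
interval of length $t_0\le C\varepsilon$ thus contains at least $cM$ bit changes on
average. This is the lower bound.

For the upper bound, Shannon's theorem gives a code with $R\le R(D)+\varepsilon$ and mean
distortion at most $D+\varepsilon/2$ per symbol. Encode the message afresh at the
multiples of $\varepsilon/2$, and do nothing in between. A symbol has been redrawn since
the last encoding with probability at most $\varepsilon/2$, so this is an
$\varepsilon$-scheme. Its cost is at most $2N/(M\varepsilon)$. \hfill$\square$

\medskip
An ordinary encoder $\mathcal F$ defines the scheme $\bm s_t=\mathcal F(\bm y_t)$. Its
cost $U$ is the mean number of codeword bits that change when one random symbol is
redrawn. This mean is at least $c/\varepsilon$, and so is the worst-case update cost
considered in \cite{MCW}. In the Boolean case, fixed-rate codes of length $b$ come within
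$O(b^{-1}\ln b)$ of the Shannon bound \cite{ZYW}. Encoding blocks of length
$C\varepsilon^{-1}\ln\varepsilon^{-1}$ separately therefore gives
\begin{equation}
\frac c\varepsilon\le\inf_{\mathcal F,\mathcal G}U\le
\frac C\varepsilon\ln\frac1\varepsilon . \label{static}
\end{equation}

\subsection{Lower bounds for simple encoders}

\begin{corollary}\label{simple}
Consider the Boolean case with $p=1/2$, with $\varepsilon$ small and $M$ large. Suppose
that an encoder $\mathcal F$, used with some decoder, has $R\le R(D)+\varepsilon$ and mean
distortion at most $D+\varepsilon$ per symbol.

(i) If each bit of $\mathcal F(\bm y)$ is a real polynomial of degree at most $n$ in
$\bm y$, then $n\ge c/\varepsilon$. This includes bits that depend on at most $n$ symbols.

(ii) If each bit is a Boolean function of $K$ units $f_k(\bm x\cdot\bm y)$, with arbitrary
real weights and thresholds, then $K\ge c/\sqrt\varepsilon$.

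(iii) Suppose that $\mathcal F_i(\bm y)=\sgn[v_i(\bm y)-\zeta_i]$, where the $\zeta_i$ are
uniform on $[-1,1]$ and independent of everything else. If $\bm v$ is $\Lambda$-Lipschitz
in the Euclidean norm, then $\Lambda\ge c/\sqrt\varepsilon$.
\end{corollary}

\noindent\emph{Proof.} We bound $\E\,d_H(\mathcal F(\bm y),\mathcal F(\bm y'))$ from above
at $\eta=C_0\varepsilon$, and compare with Lemma \ref{mean}. In (i), the Fourier expansion
shows that a bit changes with probability at most $[1-(1-\eta)^n]/2\le n\eta/2$. In (ii),
each unit is a function of two half-space indicators. By a theorem of Peres \cite{Peres},
each indicator changes with probability at most $C\sqrt\eta$. A bit therefore changes with
probability at most $CK\sqrt\eta$. In (iii), use the same $\zeta_i$ for both messages. The
mean distance is at most
$\frac12\sqrt N\,\Lambda\,\E\|\bm y-\bm y'\|_2\le C\Lambda\sqrt\eta\,M$.
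\hfill$\square$

\medskip
Case (iii) covers a fixed number of message-passing steps with bounded Lipschitz
constants, followed by randomized rounding. No choice of decoder brings such an encoder to
the Shannon bound.

\section{Conclusion and Discussion}

We have found a feature shared by all codes near the Shannon bound of a finite-alphabet
memoryless source, in the range (\ref{range}). Their good codewords move a macroscopic
distance once a fraction of order $\varepsilon$ of the message is redrawn. The proof uses
neither a random ensemble nor a symmetry of the decoder. In particular, adding hidden
units cannot remove this behavior.

The EA conjecture holds in the averaged cavity form of Theorem \ref{EA}. For arbitrary
decoders it cannot be stated in terms of the bits of the codeword, as the following
example shows. Take $p=1/2$ and $\mathcal G(\bm s)=(\bm s,g(\bm s))$, with $g$ a uniformly
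random map. Consider the codewords at distance $\lfloor DN\rfloor$ from the first $N$
symbols of $\bm y$ whose tails $g(\bm s)$ have distortion at most $D$ per symbol. Their
number is binomial with mean $e^{M[R-R(D)]+o(M)}$, so the code reaches distortion $D$ at
every rate $R(D)<R<\ln2$. Each of these codewords has overlap at least $\theta$ with the
same part of $\bm y$. By the Cauchy-Schwarz inequality, two independent choices have mean
overlap at least $\theta^2$. This code also has no mirror symmetry.

Our lower bounds concern stability and not running time. Polar codes reach the Shannon
bound in polynomial time \cite{Korada}, and Theorem \ref{general} says that their encoders
must be chaotic. We have not closed the logarithmic gap in (\ref{static}) for encoders
that ignore the history. Sources with memory or continuous alphabets are also not covered.
Nor is the lossless endpoint, where $\beta$ is infinite.

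\appendix

\section{Analytical evaluation by interpolation}
\label{appA}

We first prove Lemma \ref{interp}. Add an erasure symbol $*$ to $\mathcal Y^2$, with
$L_*=1$ and $\psi(*,\cdot)=0$. Put $\tau=\min\{\eta/2,\sqrt\varepsilon\}$. For
$0\le t\le\tau$, let the $\omega^\mu$ be independent with law
\begin{equation}
\Pi_t=P_\eta-(\tau-t)\sigma+(\tau-t)\delta_*.
\end{equation}
This is a probability law because $\tau\sigma\le\eta P_1\le P_\eta$. Define
\begin{equation}
Z_t=4^{-N}\sum_{\bm s,\bm s'}\prod_{\mu=1}^M
L_{\omega^\mu}(u^\mu)\,e^{\gamma t\psi(\omega^\mu,u^\mu)},
\qquad F(t)=\frac1M\E\ln Z_t.
\end{equation}

\emph{Initial value.} At $t=0$ the sum is a product of two factors, one for each replica.
Condition on the set $S$ of positions that are not erased. The first factor is
$Q(\bm y_S)/P(\bm y_S)$, where
\[
Q(\bm y_S)=2^{-N}\sum_{\bm s}\prod_{\mu\in S}W(y^\mu|z^\mu(\bm s))
\]
has total mass at most one. The symbols in $S$ are independent with law
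$\tilde P=(P-\tau\sigma_1)/(1-\tau)$, where $\sigma_1\le2P$ is the first marginal of
$\sigma$. Thus $|\tilde P/P-1|\le2\tau$, and $\KL(\tilde P\|P)\le4\tau^2$. Jensen's
inequality gives $\E\ln[Q(\bm y_S)/\tilde P(\bm y_S)]\le0$. The first factor therefore has
mean logarithm at most $4\tau^2M$. The same holds for the second, so
\begin{equation}
F(0)\le8\tau^2. \label{initial}
\end{equation}

\emph{Derivative.} Let $J_\mu$ be the law of $u^\mu$ under the Gibbs measure of $Z_t$ when
$\omega^\mu$ is replaced by $*$. It is independent of $\omega^\mu$. Since
$d\Pi_t/dt=\sigma-\delta_*$, differentiating the product law and the coupling gives
\begin{multline}
F'(t)=\frac1M\sum_\mu\E\Bigg[\sum_\omega\sigma(\omega)
\ln\sum_uJ_\mu(u)L_\omega(u)e^{\gamma t\psi(\omega,u)}\\
+\gamma\sum_\omega\Pi_t(\omega)
\frac{\sum_uJ_\mu(u)L_\omega(u)e^{\gamma t\psi(\omega,u)}\psi(\omega,u)}
{\sum_uJ_\mu(u)L_\omega(u)e^{\gamma t\psi(\omega,u)}}\Bigg].
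\end{multline}
Dropping the exponentials changes the logarithm by at most $\tau$. It also changes the
ratio by at most $\tau$, because the derivative of the ratio in $\gamma t$ is a variance
of $\psi$. Replacing $\Pi_t$ by $P_\eta$ costs at most another $\tau$. Hypothesis
(\ref{local}) now gives $F'(t)\le\gamma a+3\tau$. With (\ref{initial}),
\begin{equation}
F(\tau)\le\gamma a\tau+11\tau^2. \label{final}
\end{equation}

\emph{Final value.} At $t=\tau$ the sites have the law of $(\bm y,\bm y')$. Changing one
site changes $\ln Z_\tau$ by at most $C$. By McDiarmid's inequality,
$\ln Z_\tau\le M[F(\tau)+\varepsilon]$ with high probability. On the other hand, $Z_\tau$
is at least the term of any one good pair. By (\ref{heavy}) for both messages and the bound
on the rate, with high probability every good pair satisfies
\begin{equation}
\frac1M\ln Z_\tau\ge\gamma\tau\sum_{\omega,u}\nu\psi-2(2+\beta)\varepsilon.
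\end{equation}
Combining these bounds with (\ref{final}) gives
\begin{equation}
\sum_{\omega,u}\nu\psi\le a+\frac1\gamma
\left[(5+2\beta)\frac\varepsilon\tau+11\tau\right].
\end{equation}
Finally, $\varepsilon/\tau\le2\varepsilon/\eta+\sqrt\varepsilon$ and
$\tau\le\sqrt\varepsilon$. \hfill$\square$

\subsection{Evaluation for biased Boolean messages}

We prove Theorem \ref{boolean}(a). Fix any $\psi$ with $|\psi|\le1$, and let
$J_0=\pi\otimes\pi$. Then $A_{J_0}\equiv1$. We take
\begin{equation}
a=\Psi(J_0)=\sum_{y,y',z,z'}P_\eta(y,y')V(z|y)V(z'|y')\,\psi(y,y',z,z').
\end{equation}

The denominators $A_J(\omega)$ are bounded below. The first and second derivatives of
$\Psi$ on the simplex are therefore bounded, uniformly in $\psi$ and $\eta$. Since
$D<1/2$, the $2\times2$ matrix $L$ is invertible, so $J-J_0$ is a fixed linear function of
$A_J-1$. Taylor's theorem gives a constant $B\ge1$ and a function $b(\omega)$ with
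$|b|\le B$ such that, for all $J$,
\begin{equation}
\Psi(J)-a\le\sum_\omega P_1\,b\,(A_J-1)+B\sum_\omega P_1\,(A_J-1)^2. \label{taylor}
\end{equation}
Each $W(\cdot|z)$ has mass one, so $\sum_\omega P_1(A_J-1)=0$. After subtracting a constant
from $b$ and enlarging $B$, we may thus assume that $\sum_\omega P_1b=0$.

Let $A_{\max}=\max_{\omega,u}L_\omega(u)\ge1$, and choose
\begin{equation}
\gamma=\frac1{4BA_{\max}^2},\qquad\sigma=P_1(1-\gamma b).
\end{equation}
Then $\sigma$ is a probability law with $P_1/2\le\sigma\le2P_1$. For $0<A\le A_{\max}$ we
have $\ln A\le A-1-(A-1)^2/(2A_{\max}^2)$. Hence
\begin{equation}
\sum_\omega\sigma\ln A_J\le-\gamma\sum_\omega P_1\,b\,(A_J-1)
-\gamma B\sum_\omega P_1\,(A_J-1)^2.
\end{equation}
Adding $\gamma$ times (\ref{taylor}) proves (\ref{local}). Apply Lemma \ref{interp} to the
indicator of each of the sixteen values of $(\omega,u)$, and to its negative. This gives
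(\ref{law}). The bound on $q$ follows because $[z-\bar z(y)][z'-\bar z(y')]$ has mean zero
under $P_\eta(y,y')V(z|y)V(z'|y')$. \hfill$\square$

\subsection{Evaluation for general memoryless messages}

We prove Theorem \ref{general}. Now $L$ need not be invertible, and the vector
$W_z=W(\cdot|z)$ may have mass less than one. For a pair of codewords, put
\begin{equation}
\Gamma=\sum_u\nu(u)\,\|W_z-W_{z'}\|_1,
\end{equation}
where $\nu(u)$ is the marginal of $\nu$. We show that $\Gamma$ is large for all good
pairs, and that it would be small for a good pair of nearby codewords.

\emph{Lower bound on $\Gamma$.} Let $L_{\min}$ and $L_{\max}$ be the extreme entries of
$L$, and let $P_{\min}=\min_yP(y)$. Use the test function
\begin{equation}
\psi(u)=\frac{L_{\min}^2}{2}\,
\frac{(W_z-P)\cdot(W_{z'}-P)}{\sum_\omega P_\eta(\omega)L_\omega(u)}.
\end{equation}
The denominator lies between $L_{\min}^2$ and $L_{\max}^2$, and $\|W_z-P\|_2^2\le2$. Thus
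$|\psi|\le1$.

We have $\ln L(y,z)\le L(y,z)-1\le\|W_z-P\|_2/P_{\min}$. For small $\varepsilon$,
(\ref{heavy}) therefore gives $\sum_u\nu(u)\|W_z-P\|_2\ge P_{\min}R(D)/2$ for every good
pair. Also
\[
(W_z-P)\cdot(W_{z'}-P)\ge\|W_z-P\|_2^2-\|W_z-W_{z'}\|_1.
\]
By Jensen's inequality, with high probability all good pairs satisfy
\begin{equation}
\sum_u\nu(u)\psi(u)\ge4a-\frac\Gamma2,\qquad
a=\frac1{32}\left(\frac{L_{\min}P_{\min}R(D)}{L_{\max}}\right)^2>0. \label{lower}
\end{equation}

We next verify (\ref{local}) for this $a$ and $\sigma=P_1$. By Jensen's inequality and
(\ref{dual}), $\sum_\omega P_1\ln A_J\le0$, with equality only if $A_J\equiv1$. In the case
of equality,
\[
\sum_uJ(u)\,W_z\otimes W_{z'}=P\otimes P.
\]
Comparing total masses shows that all the vectors $W_z,W_{z'}$ in this sum have mass one.
Taking marginals gives $\sum_uJ(u)W_z=\sum_uJ(u)W_{z'}=P$. It follows that
\[
\Psi(J)=\frac{L_{\min}^2}{2}\sum_uJ(u)\,(W_z-P)\cdot(W_{z'}-P)=0.
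\]
So the continuous function $\sum_\omega P_1\ln A_J$ is strictly negative on the compact
set of $(J,\eta)$ with $\eta\in[0,1]$ and $\Psi(J)\ge a$. Choose a constant
$\gamma\in(0,1]$ such that it is at most $-\gamma$ there. On this set (\ref{local}) holds
because $\Psi-a\le1$. Outside it, both terms of (\ref{local}) are nonpositive.

If $C\varepsilon\le\eta\le c$ for suitable constants, Lemma \ref{interp} gives
$\sum_u\nu\psi<2a$. By (\ref{lower}), with high probability all good pairs have
\begin{equation}
\Gamma>4a. \label{Gamma}
\end{equation}
Since $\|W_z-W_{z'}\|_1\le2$, the decoded messages differ in more than $2aM$ positions.

\emph{Upper bound on $\Gamma$ for nearby codewords.} Put $\kappa=a^2/6$. Since $N\le CM$,
there is a constant $\delta>0$ such that a Hamming ball of radius $\delta M$ contains at
most $e^{\kappa M}$ codewords. Call a pair \emph{near} if
$d_H(\bm s,\bm s')\le\delta M$. There are at most $e^{M[R(D)+\varepsilon+\kappa]}$ near
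pairs.

Let $\nu_1(y|u)$ and $\nu_2(y'|u)$ be the conditional empirical laws of the two message
symbols given $u$, and put
\[
T_1=\sum_{u,y}\nu(u)\nu_1(y|u)\ln\frac{\nu_1(y|u)}{W(y|z)}.
\]
Fix a pair of codewords. The law $\nu_1$ determines both $T_1$ and $w(\bm s,\bm y)$. By the
method of types, the probability of any given $\nu_1$ is at most
\[
\exp\left[-M\sum_{u,y}\nu(u)\nu_1(y|u)\ln\frac{\nu_1(y|u)}{P(y)}\right]
=\frac{e^{-MT_1}}{w(\bm s,\bm y)}.
\]
Take a union bound over the near pairs and the polynomially many types. The probability
that some near pair satisfies both (\ref{heavy}) and $T_1>3\kappa$ is at most
\[
(M+1)^C\exp\{M[(2+\beta)\varepsilon-2\kappa]\}\le Ce^{-cM},
\]
provided $(2+\beta)\varepsilon\le\kappa$. The same argument applies to $\nu_2$ and
$W_{z'}$.

Pinsker's inequality remains valid for a reference measure of mass less than one, as one
sees by adding a dummy symbol. With high probability, every near good pair therefore
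satisfies
\[
\sum_u\nu(u)\|\nu_1(\cdot|u)-W_z\|_1\le\sqrt{6\kappa}=a,\qquad
\sum_u\nu(u)\|\nu_2(\cdot|u)-W_{z'}\|_1\le a.
\]
With high probability the messages differ in at most $2\eta M$ positions, and then
$\sum_u\nu(u)\|\nu_1(\cdot|u)-\nu_2(\cdot|u)\|_1\le4\eta$. For $\eta\le a/2$ the triangle
inequality gives $\Gamma\le4a$. This contradicts (\ref{Gamma}), so no good pair is near.
\hfill$\square$

\section{Codes with maximal excess overlap}
\label{appB}

We prove Theorem \ref{boolean}(b). The construction combines time sharing with the
correlated descriptions of El Gamal and Cover \cite{EGC}. It uses the covering lemma
\cite{EGK} in the following form. Suppose that the empirical law of a random sequence of
length $n$ converges in probability to the law of $X$. Independently, draw a codebook with
i.i.d.\ entries from the law of $Z$, at a limiting rate above $I(X;Z)$. Then one can select
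a word whose joint empirical law with the sequence converges in probability to the law of
$(X,Z)$.

Split the positions into two parts, the first of relative size
$\alpha=\min\{1/2,\varepsilon/(2\eta)\}$. On each part use a codebook with entries drawn
from $\pi$, whose rate tends to $R(D)+\varepsilon$ from below. Put
$v=\min_y[1-\bar z(y)^2]>0$.

On the first part, select a word for $\bm y$ according to $V$, and use it for $\bm y'$ as
well. The limiting distortions on this part are $D$ and at most $D+\eta$. The limiting
excess overlap on it is $\E\,\mathrm{Var}(Z|Y)\ge v$.

On the second part, select a word for $\bm y$ according to $V$ from one half of the
codebook. From the other half, select a word for $\bm y'$ according to
\begin{equation}
V(z'|y')\left(1+t\,[z-\bar z(y)][z'-\bar z(y')]\right),\qquad t=\sqrt\varepsilon/4.
\end{equation}
This is a probability law in $z'$ for each $(y,y',z)$. Its average over $z$ is $V(z'|y')$,
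so $Z'$ has law $\pi$ and distortion $D$. The excess overlap under this law is
\[
q_2=t\,\E\left([1-\bar z(Y)^2][1-\bar z(Y')^2]\right)\in[tv^2,t].
\]
Since $\ln(1+x)\le x$, we have $I(Y,Y',Z;Z')\le R(D)+tq_2<R(D)+\varepsilon$. The covering
lemma therefore applies.

Both total distortions have limits at most $D+\alpha\eta\le D+\varepsilon/2$. The limiting
excess overlap is at least $\alpha v+tv^2/2$, which is at least
$c\min\{1,\varepsilon/\eta+\sqrt\varepsilon\}$. Averaging over the codebooks gives
deterministic decoders with the stated property. \hfill$\square$

\section{Sum rule for the Edwards-Anderson parameter}
\label{appC}

\emph{Proof of Theorem \ref{EA}.} The argument is a chain rule of the kind used in area
theorems \cite{AKtB}. Define
\begin{equation}
Z=\sum_{\bm s}e^{-\beta d(\bm y,\mathcal G(\bm s))},\qquad
Q(\bm y)=2^{-N}(1-D)^MZ.
\end{equation}
Then $Q$ is the law obtained by decoding a uniform codeword and passing the result through
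$W$. Put $\Delta=M^{-1}\KL(P^{\otimes M}\|Q)$, averaged over the decoder if it is random.
Since $h(D)+\ln(1-D)=\beta D$,
\begin{equation}
\Delta=R-R(D)-\beta D-M^{-1}\E\ln Z. \label{deficit}
\end{equation}

Under $Q$, the conditional probability of $y^{j+1}=1$ given the first $j$ symbols is
\[
p'=\tfrac12\left(1+\theta\langle z^{j+1}\rangle_j\right)\in[D,1-D],
\]
whereas $p=\frac12(1+\theta m)$. The binary divergence $\KL(p\|p')$ lies between
$2(p-p')^2$ and $(p-p')^2/[p'(1-p')]$. The chain rule gives
\begin{equation}
\frac{\theta^2}{2}\,\bar q\le\Delta\le\frac{\theta^2}{4D(1-D)}\,\bar q. \label{sumrule}
\end{equation}
The bound $\E\ln Z\ge-\beta MD_{\rm opt}$ now proves the first inequality of
(\ref{EAbounds}).

For the second, draw $\bm s$ from the Gibbs measure, and let $D_\beta\ge D_{\rm opt}$ be
its mean distortion per symbol. With entropies conditioned on the decoder,
$\E\ln Z=H(\bm s|\bm y)-\beta MD_\beta$. Also $H(\bm y|\bm s)\le Mh(D_\beta)$, so
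\[
H(\bm s|\bm y)=H(\bm s)-H(\bm y)+H(\bm y|\bm s)\le M[R-h(p)+h(D_\beta)].
\]
Substitution in (\ref{deficit}) gives $\Delta\ge\KL(D_\beta\|D)\ge2(D_\beta-D)^2$. With
(\ref{sumrule}), this proves the second inequality. The equivalence follows, because the
first inequality also gives $\liminf D_{\rm opt}\ge D$ when $R\to R(D)$. \hfill$\square$

\medskip
\emph{Proof of Corollary \ref{trees}.} The patterns of symbol $j+1$ are independent of the
measure $\langle\cdot\rangle_j$. Write the square in (\ref{qbar}) with two replicas, and
average over these patterns. The central limit theorem gives
\begin{equation}
\bar q=\frac1M\sum_{j=0}^{M-1}\E\langle\xi(q_1,\ldots,q_K)\rangle_j+o(1).
\end{equation}
Here $\xi$ is the covariance of the two outputs when the two fields of unit $l$ are
standard Gaussian variables with correlation $q_l$. The error is uniform in the overlaps.
Indeed, the fields converge in law along any sequence of converging overlaps, and the limit
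gives no mass to the discontinuities of $f_k$.

Let $\rho(q_l)$ be the correlation coefficient of the two values of unit $l$. The function
$f_k$ is even, and its second Hermite coefficient is proportional to
$ke^{-k^2/2}\ne0$. The Hermite expansion therefore gives
$c_kq_l^2\le\rho(q_l)\le q_l^2$ with $c_k>0$. Expand the output in products of the
standardized hidden units, with coefficients $g_S$. Then
\begin{equation}
\xi=\sum_{\emptyset\ne S\subseteq\{1,\ldots,K\}}g_S^2\prod_{l\in S}\rho(q_l).
\end{equation}

For the committee tree, $g_{\{l\}}\ne0$, because majority is monotone and each unit is
pivotal with positive probability. For the parity tree with $p\ne1/2$, the units have
nonzero mean, and again $g_{\{l\}}\ne0$. In both cases $\xi$ lies between two positive
multiples of $\sum_lq_l^2$. For the parity tree with $p=1/2$, the units have mean zero and
only $S=\{1,\ldots,K\}$ contributes. Then $\xi$ lies between two positive multiples of
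$\prod_lq_l^2$. Theorem \ref{EA} completes the proof. \hfill$\square$

\end{document}
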